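# A Strongest Member Is Necessary and Sufficient for Near-Centralized Regret in Teams with Private Policy Libraries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when agents of unequal capability can learn to cooperate as fast as a central controller. Each agent has a private capability type and a finite library of policies, and can simulate only the libraries of types at or below its own. The team plays $T$ episodes of turn-based cooperative games that are fixed in advance but otherwise arbitrary. Its members follow a common protocol, share a random seed and see each other's moves, but have no other way to communicate.

If some member can simulate all the others, we obtain regret $O(\sqrt{DT}\log^{3/2}(KT))$ against the best of the $K$ joint policies, plus a one-time cost logarithmic in the number of types. Here $D$ is a known bound on the width of the games, which is at most the number of action sequences in an episode. This is the centralized minimax rate up to logarithmic factors. Simulation that errs with probability $\epsilon$ per episode adds only $O(\epsilon T)$. Conversely, for any fixed team with no such member and libraries of size $K_0$, every protocol has worst-case regret $\tilde\Omega(\min\{\sqrt{K_0T},T\})$, even when $D=4$ and the game never changes.

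## 1 Introduction

Members of a team often differ in what they can compute. An agent with a deep planner can predict a teammate with a shallow one, while the teammate cannot predict it. This asymmetry defeats the usual method for decentralized cooperation, in which every agent runs a copy of one centralized algorithm. The weak agents cannot run that algorithm, and an algorithm they can run leaves the strong agents' policies unused.

Jin et al. (2023) formalized the problem with a hierarchy of private capability types, and set the goal of converging on a well-informed joint policy without explicit communication. Their theorems concern the consistency and correctness of beliefs about types, and do not bound the team's reward. They expect that, in repeated play, a capability-aware team would catch up with an oracle that knows the types. This leaves two questions. How much does a team lose because its weak members cannot understand its strong ones? And is the hierarchy needed?

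We answer both for episodic play with finite policy libraries, public moves, a shared seed, and games chosen before play begins. Our comparison is a central controller that knows the types and can evaluate every policy. If one member can simulate all the others, a new protocol matches this controller's worst-case regret up to logarithmic factors (Theorem 4.2). This covers every totally ordered team, and it tolerates noisy simulation. If the types are partially ordered and the team has no such member, the worst-case regret of every protocol grows polynomially with the library size instead of polylogarithmically (Theorem 5.1). The main tool is a way to run adversarial bandits with expert advice through a short public list of policies that rarely needs editing.

## 2 Related Work

Ad hoc teamwork concerns cooperation with unfamiliar teammates (Mirsky et al., 2022). The closest work is Jin et al. (2023), which adapts the public agent method (Nayyar et al., 2013) to one-way simulation. We take the feasibility constraint from that work. Near-centralized regret is known for stochastic bandits and tabular MDPs under several information asymmetries (Chang et al., 2021; Kao et al., 2022; Xu et al., 2026). Signaling through moves is established in multiplayer bandits (Boursier and Perchet, 2019; Gan, 2026). These results do not address policies that some teammates cannot evaluate. In our setting, tabular methods pay for the number of states, and treating joint policies as arms costs $\sqrt{KT}$.

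A second line of work limits how often a learner can instruct an actor. Pase et al. (2022) study the communication rates that allow sublinear Bayesian regret in remote contextual bandits. Dekel et al. (2014) show that an adversarial bandit learner who pays for every change of policy has regret $\tilde\Omega(T^{2/3})$. For i.i.d. contextual bandits, Agarwal et al. (2014) explore with a sparse, rarely updated distribution over policies. To our knowledge, no earlier algorithm for adversarial bandits with expert advice keeps the sum of regret and bits sent to the actor at $\sqrt T\,\mathrm{polylog}(KT)$.

We use several known tools:

- implicit exploration (Neu, 2015) and logarithmic smoothing (Sakhi et al., 2024);
- pessimistic off-policy weights (Gabbianelli et al., 2023);
- fixed share (Herbster and Warmuth, 1998) and lazy resampling (Geulen et al., 2010);
- pools of experts with eviction, from memory-bounded prediction (Peng and Zhang, 2023).

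The new steps are a proof that an adaptively thinned pool still explores adequately, and an accounting in which negative regret pays for the pool's turnover. Our lower bound combines an inequality of Hadar et al. (2019) with a direct-sum argument in the style of Bar-Yossef et al. (2004). Sahasranand and Tyagi (2021) prove a related bound for correlation testing.

## 3 Background and Setting

A team of $N\ge2$ players plays $T\ge2$ episodes of $H$ steps each. The state set $\mathcal S$ is countable, and the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$. The state determines the step number and the one player who moves. Every player moves at least once per episode.

In episode $t$, a game $G_t$ specifies the initial distribution, the transitions and the reward distributions. Rewards are nonnegative, take countably many values, and sum to a **return** of at most 1. All players observe all states, actions and rewards. The sequence $G_1,\dots,G_T$ is unknown and arbitrary, but is fixed before play.

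### 3.1 Capability-Feasible Protocols

Capability types form a finite partially ordered set $\mathcal C$. Type $c$ has a **library**, which is a list of $K_c$ policies $\mathcal S\to\mathcal A$. For example, it might list the depth-$c$ planners for $K_c$ evaluation functions. Player $i$ has a private type $c_i$. It holds a copy of each library of type $c\le c_i$, and knows nothing about the contents of the others. The order and the sizes $K_c$ are public. Player $i$ is a **strongest member** if $c_j\le c_i$ for all $j$.

A **joint policy** $k=(k_1,\dots,k_N)$ has each player $i$ follow entry $k_i$ of its own copy of its own library. There are $K=\prod_iK_{c_i}$ joint policies, which we identify with $[K]=\{1,\dots,K\}$. Let $J_t(k)$ be the expected return of $k$ in $G_t$.

A **protocol** chooses each player's moves from that player's type, its copies, the public history, private coins and a shared random seed. Its regret is

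$$\mathrm{Reg}=\max_{k}\sum_{t=1}^TJ_t(k)-\mathbb E\sum_{t=1}^T(\text{return in episode }t).$$

Copies need not be identical. For instance, they may be derived from separately trained value functions. A strongest member's copies are **$\epsilon$-accurate** if, for all $t$ and $k$, an episode of $G_t$ played with $k$ has probability at most $\epsilon$ of containing a move that differs from that member's copy of $k$. Copies are **exact** if all copies of each library coincide.

### 3.2 The Centralized Benchmark

For a trajectory $z$, let $\nu_t(z)$ be the product of the probabilities in $G_t$ of its initial state, transitions and rewards. The **width** of $G_t$ is

$$\sum_z\nu_t(z)\,\mathbf 1\{\text{the moves of }z\text{ agree with some joint policy}\}.$$

This is the expected number of distinct paths that the joint policies take through a trajectory tree (Kearns et al., 1999). It is at most $\min\{K,|\mathcal A|^H\}$, however many states there are.

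Suppose all widths are at most $D$. A central controller that evaluates every policy can run EXP4 with importance weights on trajectories, obtaining regret $O(\sqrt{DT\log K})$. A $D$-armed bandit has width $D$, so $\Omega(\sqrt{DT})$ is unavoidable in the worst case when $2\le D\le\min\{K,T\}$ (Auer et al., 2002).

## 4 Learning With a Strongest Member

A strongest member could run EXP4 itself, but two obstacles remain. First, naming a joint policy through moves spoils about $\log K$ episodes. A team that is told one policy at a time therefore meets the $T^{2/3}$ barrier for switching costs. Second, a list of policies named in advance goes stale. Its entries may become costly, or may stop exploring the moves that matter. We address both with a list that is edited during play.

**Definition 4.1.** A **roster** is a list of at most $M$ joint policies, with repetition allowed. Given a roster and one further joint policy, the **incumbent**, the team plays episode $t$ as follows. It draws $\xi_t$ uniformly from $[2M]$ using the seed. It plays entry $\xi_t$ of the roster if that entry exists, and the incumbent otherwise.

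A roster consists only of indices. It can therefore be common knowledge among players who cannot evaluate its entries, and the team switches among these entries at no cost. Only edits need to be signaled.

### 4.1 Signaling Through Moves

A player's first move in an episode is read as a bit, equal to 1 if the move is a fixed action and 0 otherwise. The players spend $\lceil\log_2|\mathcal C|\rceil$ episodes announcing their types. The lowest-numbered strongest member becomes the **leader**. We renumber the remaining episodes as $1,\dots,T$ and set

$$L=\ln(4KT^3),\qquad M=\big\lceil\sqrt{DT/L}\,\big\rceil,\qquad p=\frac1{2M},\qquad \Lambda=\frac Lp,\qquad m=\frac M\kappa,$$

where $\kappa\ge2$ is an absolute constant chosen in the proof.

The leader keeps one first-in first-out queue for roster edits and another for changes of incumbent. Episode $t$ serves the roster queue if $\xi_t\le M$, and the incumbent queue otherwise. If the queue being served is nonempty, the leader overrides its first move to send one bit.

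The seed also assigns each episode a uniform **flag** of $\lceil2\log_2T\rceil$ bits. A message consists of the flag of the episode in which it starts, followed by a fixed-length instruction: append a policy, delete a position, or change the incumbent. Between messages, the other players scan each queue's bits for a matching flag. The team always plays the roster and incumbent announced so far.

### 4.2 Roster Updates

Let $g(z)$ be the return of a trajectory $z$. Let $u_{t,k}(z)$ be 1 if $z$ agrees with the leader's copy of $k$, and 0 otherwise. For a sequence $f_t$ and an interval $I$, write $f[I]=\sum_{t\in I}f_t$.

The leader maintains two distributions on $[K]$. The first, $P_t$, governs the incumbent. The second, $Q_t=W_t/Z_t$ with $Z_t=\sum_kW_t(k)$, governs the roster. Each policy also has a current **window** of episodes over which it is being assessed. Initially $P_1$ is uniform, the incumbent is $k_1\sim P_1$, $W_1\equiv1$, the roster is empty, and all windows begin at episode 1.

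Episode $t$ has six steps. The first incumbent, and every later change to the roster or incumbent, is queued when it is made.

1. **Recruit.** Call $k$ *fresh* if its window begins at $t$ or the roster overflowed at $t-1$. Set
$$\lambda_t(k)=\begin{cases}mQ_t(k)&\text{if $k$ is fresh,}\\ m\,(Q_t(k)-Q_{t-1}(k))_+&\text{otherwise.}\end{cases}$$
Independently for each $k$, append $\chi_t(k)\sim\mathrm{Poisson}(\lambda_t(k))$ entries for $k$, each labeled $(k,t)$. If the total would exceed $M$, the roster *overflows*: the new entries are discarded unannounced, and all old entries are deleted.

2. **Play.** Call $t$ *live* if there was no overflow at $t$ and the roster queue is empty. Let $E_t$ be the roster if $t$ is live, and the empty list otherwise. The team now draws $\xi_t$ and plays. If $\xi_t\le|E_t|$ and the trajectory agrees with the leader's copy of the policy played, the leader keeps it as the **sample** $z_t$.

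3. **Estimate.** Let $U_t=\sum_{k\in E_t}u_{t,k}$. If there is a sample, set $g_t=g(z_t)$ and $x_t(k)=u_{t,k}(z_t)/(1+U_t(z_t))$. Otherwise set $g_t=0$ and $x_t\equiv0$. Define lower and upper estimates of the return of $k$ by
$$y^-_t(k)=\tfrac1p\ln\big(1+x_t(k)g_t\big),\qquad y^+_t(k)=1-\tfrac1p\ln\big(1+x_t(k)(1-g_t)\big).$$
Define the incumbent's estimated return, the **uncertainty** and the **certified deficit** by
$$\rho_t=\tfrac1p\sum_kP_t(k)x_t(k)g_t,\qquad \omega_t=y^+_t-y^-_t,\qquad \hat\Delta_t=\rho_t-y^+_t.$$

4. **Update the incumbent.** Set
$$P_{t+1}(k)=\Big(1-\frac1T\Big)P_t(k)\frac{1+x_t(k)g_t}{1+p\rho_t}+\frac1{KT},\qquad q_t=1-\frac{1-1/T}{1+p\rho_t}.$$
Keep $k_{t+1}=k_t$ with probability $1-q_t$. Otherwise draw $k_{t+1}$ from the distribution $(P_{t+1}-(1-q_t)P_t)/q_t$.

5. **Reweight.** For each $k$, let $I$ be its window through episode $t$. If $\hat\Delta[I](k)\ge10\Lambda$, the window closes with a **strike** and the weight of $k$ is halved. Otherwise, if $\omega[I](k)\ge3\Lambda$, it closes with a **miss** and the weight is multiplied by $3/2$. After a closing, a new window begins at $t+1$. All other weights are unchanged.

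6. **Evict.** Delete each entry $(k,s)$ with $\hat\Delta[s,t](k)>61\Lambda$.

The other players only store the roster and execute one policy per episode. The leader, like EXP4, updates all $K$ joint policies.

### 4.3 Regret Guarantees

Misses draw poorly explored policies into the roster, and strikes push bad ones out. Either event causes edits. A sample from $Q_t$ explores most of $Q_t$ well, which limits the misses. Strikes may be frequent, but they shrink the total weight, and hence bound the weight of the best policy. Since the incumbent cannot fall far behind a policy within one window, a small weight shows that the incumbent has beaten the best policy. That surplus pays for the edits.

**Theorem 4.2 (Near-centralized regret).** *Suppose the team has a strongest member and the leader's copies are $\epsilon$-accurate. Suppose every $G_t$ has width at most a known $D$, measured with the leader's copies. Then the protocol above, which does not use $\epsilon$, satisfies*

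$$\mathrm{Reg}=O\Big(\sqrt{DT}\,\log^{3/2}(KT)+\epsilon T+\log|\mathcal C|\Big)$$

*with an absolute implied constant.*

The choice $D=|\mathcal A|^H$ is always valid. When the rules of the game are known, the width can be replaced by a coverability coefficient (Xie et al., 2023), which is at most $|\mathcal S||\mathcal A|$. Let $d^k_{t,h}(s,a)$ be the probability that the leader's copy of $k$ visits $(s,a)$ at step $h$ of $G_t$.

**Theorem 4.3 (Known dynamics).** *Suppose the team has a strongest member, and the leader has $\epsilon$-accurate copies and knows the initial distribution and transitions of each $G_t$. Suppose each reward is at most $1/H$. With the samples of Appendix A.1, the bound of Theorem 4.2 holds for any known*

$$D\ge\max_t\frac1H\sum_{h,s,a}\max_kd^k_{t,h}(s,a).$$

Proofs are in the appendix.

## 5 Teams Without a Strongest Member

A team with no strongest member contains two distinct types that are maximal within the team. No player can evaluate both of their libraries. We show that finding two compatible policies then takes an amount of interaction proportional to the library size.

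**Theorem 5.1 (Necessity of a strongest member).** *Suppose two distinct maximal types of the team have libraries of size at least $K_0\ge4$. Let the players know all types and broadcast $q\ge0$ free bits per episode on a fixed schedule, and put $B=(N+q)T$. For every protocol there are libraries with exact copies, and one game with two actions, horizon $N$ and width at most 4, whose $T$-fold repetition gives*

$$\mathrm{Reg}=\Omega\Big(T\big/\sqrt{B/K_0+\log B}\Big).$$

Thus regret is almost linear until the team has exchanged about $K_0$ bits. For a library of all policies with $n$-bit parameters, this is exponential in $n$. With a strongest member, the bound of Theorem 4.2 is polynomial in $n$.

The roster also gives an upper bound for these teams. Let $K_{\rm out}=\min_i\prod_{j:\,c_j\not\le c_i}K_{c_j}$.

**Theorem 5.2 (Arbitrary teams).** *For any team with exact copies, some protocol achieves the bound of Theorem 4.2 with $D=K_{\rm out}|\mathcal A|^H$ and $\epsilon=0$.*

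Together, these results give the following characterization.

**Corollary 5.3 (Dichotomy).** *Fix the team and its types. Take two actions, horizon $N$, exact copies, and libraries of size $K_0\ge4$. Up to constants depending on $N$ and $\mathcal C$, the minimax regret over libraries and games is*

- *$O(\sqrt T\log^{3/2}(K_0T))$ if the team has a strongest member;*
- *$\Omega(\min\{\sqrt{K_0T},\,T/\sqrt{\log T}\})$ if it does not.*

*For two incomparable players and $K_0\le T$, it is $\tilde\Theta(\sqrt{K_0T})$.*

The same construction shows that the noise term in Theorem 4.2 is nearly tight.

**Theorem 5.4 (Necessity of the noise term).** *Let $\epsilon\in(0,1]$, and let two players have types $c_1<c_2$ and libraries of size at least $\max\{4,T\}$. For every protocol there is an instance with $\epsilon$-accurate copies and width at most 4 on which $\mathrm{Reg}=\Omega(\epsilon T/\sqrt{\log T})$.*

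## 6 Conclusion

A team with private policy libraries can match the worst-case regret of a central controller, up to logarithmic factors, exactly when one member can simulate all the others. The weaker members need no model of the stronger ones. Our guarantee assumes a common protocol, a shared seed, and games that do not adapt to earlier episodes. It also treats capability as access to policies and places no limit on the leader's running time. The exact logarithmic factor, and the exact rate with three or more incomparable members, remain open.

## A Deferred Proofs

### A.1 A Common Model of Samples

The three upper bounds use only the following structure. For each $t$ there is a measure $\mu_t$ on a countable set, with functions $0\le v_{t,k}\le u_{t,k}\le1$ and $0\le g\le1$, all fixed before play. When the team plays the entry $k$ of $E_t$, the leader obtains the sample $z$ with probability $\mu_t(z)v_{t,k}(z)$, and otherwise obtains nothing. From $z$ it can compute $g(z)$ and every $u_{t,j}(z)$.

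Write $\langle f\rangle_t=\sum_z\mu_t(z)f(z)$ and $r_t(k)=\langle u_{t,k}\,g\rangle_t$. We require

$$\langle1\rangle_t\le D,\qquad\langle u_{t,k}\rangle_t=1,\qquad\langle v_{t,k}\rangle_t\ge1-\epsilon,\qquad|J_t(k)-r_t(k)|\le\epsilon.\tag{1}$$

*For Theorem 4.2.* Take $u_{t,k}$ and $g$ as in Section 4.2, and $\mu_t=\nu_t\max_ku_{t,k}$. Let $v_{t,k}$ indicate agreement with both $k$ and the leader's copy of $k$. The first three conditions follow from the definitions. The trajectory laws of $k$ and of its copy both dominate $\mu_tv_{t,k}$, so their total variation distance is at most $\epsilon$. This gives the fourth.

*For Theorem 4.3.* From each trajectory it keeps, the leader selects a uniform step $h$. Its sample is $z=(h,s,a,w)$, where $s,a,w$ are that step's state, action and reward. With $R_t$ the reward distribution, take

$$\mu_t(z)=\frac1H\max_jd^j_{t,h}(s,a)\,R_t(w\mid s,a),\qquad u_{t,k}(z)=\frac{d^k_{t,h}(s,a)}{\max_jd^j_{t,h}(s,a)},\qquad g(z)=Hw,$$

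on the support of $\mu_t$. Define $v_{t,k}$ so that $\mu_t(z)v_{t,k}(z)$ is the probability of obtaining $z$. A kept trajectory has the same probability under $k$ and under its copy, so $v_{t,k}\le u_{t,k}$. Condition (1) follows as before.

*For Theorem 5.2.* Let the leader be the first player attaining $K_{\rm out}$, and call the players it cannot simulate outsiders. A sample is a trajectory tagged with the outsiders' indices in the roster entry played. Let $\mu_t$ be $\nu_t$ times the indicator that the outsiders' moves follow their tagged policies. Let $u_{t,k}=v_{t,k}$ indicate that the tag matches $k$ and all other moves agree with $k$. The leader can compute this, and (1) holds with $D=K_{\rm out}|\mathcal A|^H$ and $\epsilon=0$.

### A.2 Proof of Theorems 4.2, 4.3 and 5.2

Announcing types costs at most $\lceil\log_2|\mathcal C|\rceil$. By (1), $D\ge1$. We may assume that $T\ge2$ episodes remain and that $D,L\le T$, since the bound is otherwise trivial. Then $M\le T$, and messages have length $\ell=O(L)$.

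We analyze an ideal execution in which each message takes effect when its last bit is sent, and no other bits are interpreted. If no message starts at episode $t$, this execution never reads the flag of $t$. The bits starting at $t$ then match that flag with probability at most $T^{-2}$. Without such a match, the real and ideal executions coincide. Their regrets therefore differ by at most 1.

Let $\mathbb E_t$ denote expectation given everything through Step 1 of episode $t$. Define

$$V_t=\sum_{k\in E_t}v_{t,k},\qquad b_t(k)=\Big\langle u_{t,k}\frac{1+U_t-V_t}{1+U_t}\Big\rangle_t\in[0,1],\qquad\Delta_t(k)=\rho_t-r_t(k).$$

Here $b_t(k)$ measures how much of the behavior of $k$ the roster fails to explore. It equals 1 when $t$ is not live. By (1),

$$\langle1+U_t-V_t\rangle_t\le D+\epsilon M.\tag{2}$$

We omit the argument $k$ when it is clear.

**Lemma A.1.** *For all $k$ and all intervals $I$, we have $y^-[I]\le\rho[I]+\Lambda$. Moreover, there is an event $\mathcal G$ of probability at least $1-1/T$ on which, for all $k$ and $I$,*

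$$\hat\Delta[I]-\Lambda\le\Delta[I]\le\hat\Delta[I]+\omega[I]+\Lambda,\qquad\omega[I]\le2b[I]+\Lambda.\tag{3}$$

*Proof.* Step 4 gives $P_t(k)\ge1/(KT)$ and $P_{t+1}(k)\ge(1-1/T)P_t(k)e^{p(y_t^--\rho_t)}$. Multiplying over $I$ and using $(1-1/T)^T\ge1/4$ gives $e^{p(y^-[I]-\rho[I])}\le4KT$. This proves the first claim.

Given Step 1, the sample equals $z$ with probability $p\mu_t(z)V_t(z)$. Since $V_t\le U_t$,

$$\mathbb E_te^{py^-_t}=1+p\Big\langle\frac{V_t\,u_{t,k}\,g}{1+U_t}\Big\rangle_t\le1+pr_t\le e^{pr_t}.\tag{4}$$

Replacing $g$ by $1-g$ gives $\mathbb E_te^{p(1-y^+_t)}\le e^{p(1-r_t)}$.

Next, $(1+xg)(1+x(1-g))\ge1+x$, so $e^{p\omega_t}\le e^p\big(1-\frac{x_t}{1+x_t}\big)$. On a sample, $\frac{x_t}{1+x_t}\ge\frac{u_{t,k}}{2+U_t}$. Using $\langle u_{t,k}\rangle_t=1$,

$$\mathbb E_te^{p\omega_t}\le\exp\Big(p-p\Big\langle\frac{u_{t,k}V_t}{2+U_t}\Big\rangle_t\Big)=\exp\Big(p\Big\langle u_{t,k}\frac{2+U_t-V_t}{2+U_t}\Big\rangle_t\Big)\le e^{2pb_t}.$$

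Multiply each of these three bounds over $I$ and apply Markov's inequality. Each of

$$y^-[I]\le r[I]+\Lambda,\qquad r[I]\le y^+[I]+\Lambda,\qquad\omega[I]\le2b[I]+\Lambda$$

fails with probability at most $e^{-L}$. The total failure probability is at most $3KT^2e^{-L}\le1/T$, and the three inequalities imply (3). ∎

Let $\alpha_t$ be the $Q_t$-mass of the policies that receive a miss at $t$, and $\beta_t$ the $Q_t$-mass of those that receive a strike. Put $\alpha=\sum_t\alpha_t$ and $\beta=\sum_t\beta_t$. Step 5 gives

$$Z_{t+1}/Z_t=1+(\alpha_t-\beta_t)/2.\tag{5}$$

**Lemma A.2.** *On $\mathcal G$, the following hold for every $k$.*

*(i) If $I$ ends before $t$ and lies in the window of $k$ containing $t$, then $|\Delta[I]|\le20\Lambda$.*

*(ii) If a window $I$ closes with a miss, then $b[I]\ge\Lambda$.*

*(iii) $\Delta[1,T]\ge\frac{13}2\Lambda(\beta-\alpha)-13\Lambda\ln K-6\Lambda$.*

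*Proof.* Since $\omega_t\le1$, every prefix $I$ of a window has $\omega[I]\le3\Lambda+1\le4\Lambda$. By the first claim of Lemma A.1,

$$\hat\Delta[I]=\rho[I]-y^-[I]-\omega[I]\ge-5\Lambda.$$

If the window is still open after $I$, then also $\hat\Delta[I]<10\Lambda$ and $\omega[I]<3\Lambda$. In that case (3) gives $-6\Lambda\le\Delta[I]\le14\Lambda$. Subtracting two such prefixes proves (i). Part (ii) follows directly from (3).

For (iii), suppose $k$ receives $n_s$ strikes and $n_m$ misses. Sum over its windows, including a possible unfinished one. Since $13\ln2\le10$ and $13\ln\frac32\ge5$,

$$\hat\Delta[1,T]\ge10\Lambda n_s-5\Lambda(n_m+1)\ge-13\Lambda\ln W_{T+1}(k)-5\Lambda.$$

By (5), $\ln W_{T+1}(k)\le\ln Z_{T+1}\le\ln K+(\alpha-\beta)/2$. Now apply (3). ∎

Let $n_{\rm in}=\sum_{t,k}\chi_t(k)$ count the entries drawn, and let $n_{\rm off}$ count the episodes that are not live. Put

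$$\Gamma=LDT/M+\epsilon T,\qquad\Theta=1+\mathbb E\alpha+\mathbb E\beta.$$

The next lemma is the central step. Evictions depend on data that the roster itself collected, so the surviving entries are not an independent sample. We handle this by showing that a set of labels from a small, nonrandom family is safe from eviction.

**Lemma A.3.** $\mathbb E\big[\mathbf 1_{\mathcal G}\sum_{t,k}Q_t(k)b_t(k)\big]\le\mathbb En_{\rm off}+4\kappa\Gamma.$

*Proof.* Fix $t$. For $j\in[K]$ and $s_0\le t$, let $\mathcal T(j,s_0)$ be the set of labels $(k,s)$ with $s_0\le s\le t$ such that

$$r[s,s'](k)\ge r[s,s'](j)-40\Lambda\quad\text{whenever }s\le s'<t.$$

These sets are nonrandom, because the games are fixed in advance. For a fixed $z$, put

$$Y=\sum_{(k,s)\in\mathcal T(j,s_0)}\chi_s(k)\,u_{t,k}(z),\qquad\bar Y=\sum_{(k,s)\in\mathcal T(j,s_0)}\lambda_s(k)\,u_{t,k}(z).$$

If $\chi\sim\mathrm{Poisson}(\lambda)$ and $u\in[0,1]$, then $\mathbb Ee^{-u\chi}=e^{-\lambda(1-e^{-u})}\le e^{-\lambda u/2}$. Each $\lambda_s$ is determined before $\chi_s$ is drawn, so $\mathbb Ee^{\bar Y/2-Y}\le1$. Let $\Xi_t(z)$ be the maximum of $(\bar Y/2-Y)_+$ over $(j,s_0)$. By Jensen's inequality,

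$$\mathbb E\,\Xi_t(z)\le\ln(1+KT)\le L.$$

Now suppose that $\mathcal G$ holds and $t$ is live. Let $\sigma(k)\le t$ be the last episode at which $k$ was fresh. The interval $[\sigma(k),t]$ lies in one window of $k$. Choose $j$ minimizing $\sigma(j)$, and put $s_0=\sigma(j)$. We make two observations.

First, $\mathcal T(j,s_0)$ contains every $(k,s)$ with $\sigma(k)\le s\le t$. Indeed, for $s\le s'<t$, Lemma A.2(i) applies on $[s,s']$ to both $k$ and $j$, and $r(k)-r(j)=\Delta(j)-\Delta(k)$. Step 1 gives $\sum_{s=\sigma(k)}^t\lambda_s(k)\ge mQ_t(k)$. Hence $\bar Y\ge m\sum_kQ_t(k)u_{t,k}(z)$.

Second, every entry drawn with a label $(k,s)\in\mathcal T(j,s_0)$ is in $E_t$. There was no overflow at $t$. There was none in $[s_0,t-1]$ either, since one would have made $j$ fresh again. The entry was not evicted because, for $s\le s'<t$,

$$\hat\Delta[s,s'](k)\le\Delta[s,s'](k)+\Lambda\le\Delta[s,s'](j)+41\Lambda\le61\Lambda.$$

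Hence $Y\le U_t(z)$.

Together, these give $m\sum_kQ_t(k)u_{t,k}\le2(U_t+\Xi_t)$ at every $z$. By (2) and $0\le V_t\le U_t$,

$$\sum_kQ_t(k)b_t(k)\le\frac2m\Big\langle\frac{(U_t+\Xi_t)(1+U_t-V_t)}{1+U_t}\Big\rangle_t\le\frac2m\big(D+\epsilon M+\langle\Xi_t\rangle_t\big).$$

The right side has expectation at most $4\kappa\Gamma/T$. Each episode that is not live contributes 1. Summing over $t$ proves the lemma. ∎

**Lemma A.4.** *We have*

$$\Lambda\,\mathbb E(\alpha-\beta/2)\le\mathbb En_{\rm off}+4\kappa\Gamma+\Lambda,\qquad\mathbb En_{\rm in}\le6m\Theta,\qquad\mathbb En_{\rm off}\le30\ell m\Theta.$$

*Proof.* If the window of $k$ does not close at $t$, then (5) gives

$$(Q_{t+1}(k)-Q_t(k))_+\le Q_{t+1}(k)\,\beta_t/2.\tag{6}$$

Suppose $\mathcal G$ holds and a window $[s,e]$ of $k$ closes with a miss. Then $Q_e(k)$ is at most the minimum of $Q_t(k)$ over the window plus the increases within the window. By Lemma A.2(ii) and (6),

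$$Q_e(k)\le\frac1\Lambda\sum_{t=s}^eQ_t(k)b_t(k)+\sum_{t=s}^{e-1}Q_{t+1}(k)\frac{\beta_t}2.$$

Summing over all such windows gives $\alpha\le\Lambda^{-1}\sum_{t,k}Q_t(k)b_t(k)+\beta/2$ on $\mathcal G$. Off $\mathcal G$ we use $\alpha\le T$. Lemma A.3 now gives the first claim.

Since $Z_{t+1}\ge Z_t/2$, the policies whose windows close at $t$ have $Q_{t+1}$-mass at most $3\alpha_t+\beta_t$. Together with (6), this gives

$$\sum_k\lambda_{t+1}(k)\le m\big(\mathbf 1\{\text{overflow at }t\}+3\alpha_t+\tfrac32\beta_t\big).$$

Each overflow removes more than $M$ drawn entries, so there are at most $n_{\rm in}/M$ overflows. Therefore

$$\mathbb En_{\rm in}\le m\big(1+\mathbb En_{\rm in}/M+3\mathbb E\alpha+\tfrac32\mathbb E\beta\big).$$

As $\mathbb En_{\rm in}\le mT$ is finite and $m\le M/2$, the second claim follows.

Each drawn entry causes at most two messages. In each episode, a nonempty roster queue sends a bit with conditional probability $1/2$. The queue is thus nonempty in at most $4\ell\,\mathbb En_{\rm in}$ episodes in expectation. Adding the overflows gives $\mathbb En_{\rm off}\le5\ell\,\mathbb En_{\rm in}$, and the third claim follows. ∎

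**Lemma A.5.** *The exploration cost $X=p\sum_t\sum_{k\in E_t}\Delta_t(k)$ satisfies*

$$\mathbb EX\le64L\,\mathbb En_{\rm in}+\tfrac32\mathbb En_{\rm off}+\Gamma+M.$$

*Proof.* Consider an entry $(k,s)$ that is in the leader's roster at Step 2 of exactly the episodes in $I=[s,e]$. It was not evicted before $e$, and $\hat\Delta_e\le1/p\le\Lambda$. So $\hat\Delta[I]\le62\Lambda$. On $\mathcal G$, (3) gives $\Delta[I]\le64\Lambda+2b[I]$.

In an episode that is not live, $\Delta_t\ge-1$ and $b_t=1$. Hence

$$\sum_{t\in I\text{ live}}\Delta_t\le64\Lambda+2\sum_{t\in I\text{ live}}b_t+3\,|\{t\in I\text{ not live}\}|.$$

At most $M$ entries are present at once, and (2) gives $\sum_{k\in E_t}b_t(k)\le D+\epsilon M$. Summing over entries and multiplying by $p$ yields $X\le64Ln_{\rm in}+\Gamma+\frac32n_{\rm off}$ on $\mathcal G$. Off $\mathcal G$ we have $X\le MT$, because $\Delta_t\le1/p$. ∎

**Completing the proof.** Samples come only from live episodes with $\xi_t\le|E_t|$. In these episodes the incumbent is not played and no move is overridden. So the process consisting of the $\xi_t$, the Poisson draws and the samples is independent of the coins used to draw incumbents. Conditional on this process, induction on Step 4 shows that $k_t$ has law $P_t$.

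By (4), $\mathbb E_t\rho_t\le\sum_kP_t(k)r_t(k)\le1$. Also $q_t\le1/T+p\rho_t$. So the expected number of incumbent messages is at most $2+pT$. The incumbent queue is therefore nonempty in at most $2\ell(2+pT)=O(\Lambda+\Gamma)$ episodes in expectation.

If $t$ is live and the incumbent queue is empty, the conditional expected return is

$$p\sum_{k\in E_t}J_t(k)+(1-p|E_t|)J_t(k_t).$$

In every other episode, the return is at least this expression minus 1. By (1) and the two preceding paragraphs, the expression has expectation at least $\mathbb E[\rho_t-p\sum_{k\in E_t}\Delta_t(k)]-\epsilon$. For a best joint policy $k^*$, it follows that

$$\mathrm{Reg}\le-\mathbb E\,\Delta[1,T](k^*)+\mathbb EX+\mathbb En_{\rm off}+O(\Lambda+\Gamma).\tag{7}$$

We always have $\Delta[1,T]\ge-T$ and $\beta\le T$. So the complement of $\mathcal G$ costs only $O(\Lambda)$ when we take expectations in Lemma A.2(iii). Using the identity $\beta-\alpha=\frac13(\alpha+\beta)-\frac43(\alpha-\beta/2)$ and Lemma A.4, we obtain

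$$-\mathbb E\,\Delta[1,T](k^*)\le-\tfrac{13}6\Lambda\Theta+\tfrac{26}3\mathbb En_{\rm off}+O(\Lambda L+\kappa\Gamma).\tag{8}$$

Since $mL=\Lambda/(2\kappa)$ and $\ell=O(L)$, Lemma A.4 shows that $L\,\mathbb En_{\rm in}$ and $\mathbb En_{\rm off}$ are both $O(\Lambda\Theta/\kappa)$. Combining (7), (8) and Lemma A.5 gives

$$\mathrm{Reg}\le\Big(\frac{c_0}\kappa-\frac{13}6\Big)\Lambda\Theta+O(\Lambda L+\kappa\Gamma),$$

where $c_0$ and the implied constant are absolute and do not depend on $\kappa$. Choose $\kappa=\max\{2,c_0\}$, which makes the first term negative. What remains is

$$O(ML^2+LDT/M+\epsilon T)=O\big(L^{3/2}\sqrt{DT}+\epsilon T\big).\qquad∎$$

### A.3 Proof of Theorem 5.1

We use the following result, with information measured in nats.

**Fact (Hadar et al., 2019, Theorems 4 and 5, and Equation (10), in the arXiv version).** *Under $\mathbb P^\delta$, let Alice and Bob hold $X,Y\in\{\pm1\}^n$, where the coordinate pairs are i.i.d., unbiased, and have correlation $\delta$. Let $\Pi$ be the transcript of any interactive protocol with private randomness. Then*

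$$\mathrm{KL}(\mathbb P^\delta_\Pi\,\|\,\mathbb P^0_\Pi)\le\delta^2\,I(\Pi;X,Y),$$

*where the mutual information is computed under $\mathbb P^\delta$.*

**The instance.** Set

$$\tau=16(B/K_0+2),\qquad\iota=2\tau+\ln(4(B+1)),\qquad\delta=(128\,\iota)^{-1/2}.$$

Actions are $\pm1$. Each episode starts with a uniform $s\in[T^2]$, and each player then moves once. The state records $s$ and the moves so far.

Let $c,c'$ be the two maximal types, and designate one player of each. Draw independent uniform functions $f_k,f'_k:[T^2]\to\{\pm1\}$ for $k\in[K_0]$. Policy $k$ of type $c$ plays $f_k(s)$ at the first designated player's turn. Policy $k$ of type $c'$ plays $f'_k(s)$ at the second designated player's turn. Every other library move is $+1$. The width is therefore at most 4.

In game $k$, the return of episode $t$ is $\mathbf 1\{a_ta'_t=\eta_t\}$. Here $a_t,a'_t$ are the designated players' moves, $\eta_t=f_k(s_t)f'_k(s_t)\zeta_t$, and the $\zeta_t$ are independent signs of mean $\delta$. Write $\mathbb P_k$ for the resulting law, including the randomness of the libraries. Write $\mathbb P_0$ for the law in which the $\eta_t$ are instead independent uniform signs.

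Let $\mathcal E_{k,t}$ be the event $a_ta'_t=f_k(s_t)f'_k(s_t)$. Relative to the joint policy in which both designated players use index $k$, the expected regret in episode $t$ is $\delta\,\mathbb P_k(\mathcal E_{k,t}^c)$. The $s_t$ are distinct with probability at least $1/2$. We will show that, conditional on distinctness,

$$\frac1{K_0}\sum_k\mathbb P_k(\mathcal E_{k,t})\le\frac78\quad\text{for every }t.\tag{9}$$

The average regret is then at least $\delta T/16$. Some fixed choice of libraries and game attains this, which proves the theorem.

**Reduction to two parties.** Condition on the seed, the private coins, distinct states $s_1,\dots,s_T$, and $\eta_1,\dots,\eta_T$. These have the same law under $\mathbb P_0$ and every $\mathbb P_k$.

Alice simulates the players of type $c$, and Bob simulates the rest. By maximality, only Alice needs $f$ and only Bob needs $f'$. The moves and free bits form a deterministic $B$-bit protocol with transcript $\Pi$.

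Put $X_k=(f_k(s_t))_t$ and $Y_k=(f'_k(s_t)\eta_t)_t$. Under $\mathbb P_0$, all of these vectors are independent and uniform. Under $\mathbb P_k$, the only change is that $X_k$ and $Y_k$ have coordinatewise correlation $\delta$. Let $h_k=I(\Pi;X_k)+I(\Pi;Y_k)$, computed under $\mathbb P_0$. By independence, $\sum_kh_k$ is at most the entropy of $\Pi$, and hence at most $B$.

The Fact measures information under $\mathbb P_k$, where it could be much larger than $h_k$. We therefore truncate the protocol.

**Truncation.** Fix $k$ and $t$. Regard $X=X_k$ and $Y=Y_k$ as the inputs, and all other library values as private randomness. By the rectangle property, for each possible transcript prefix $\pi$,

$$\mathbb P(\pi\mid X=x,Y=y)=\mathbb P_0(\pi)\,\phi_\pi(x)\,\psi_\pi(y),$$

where $\phi_\pi$ and $\psi_\pi$ are nonnegative with mean 1 under the uniform law. Only Alice's bits change $\phi$, and only Bob's change $\psi$.

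Modify the protocol as follows. If Alice's next bit would make $\phi_\pi(X)>e^\tau$, she announces an abort instead, and the protocol ends. Bob does the same with $\psi_\pi(Y)$. If nobody aborts, they finish by announcing the $t$-th coordinates of $X$ and $Y$. Call the new transcript $\Pi'$.

Each value $\pi'$ of $\Pi'$ contains a prefix $\pi$ of the original transcript. It has probability at most $e^{2\tau}\mathbb P_0(\pi)$ given any $(x,y)$. The weights $\mathbb P_0(\pi)/(4(B+1))$ sum to at most 1 over all $\pi'$. Using them as a reference measure gives $I(\Pi';X,Y)\le\iota$ under $\mathbb P_k$. By the Fact and Pinsker's inequality, the laws of $\Pi'$ under $\mathbb P_k$ and $\mathbb P_0$ have total variation distance at most $\sqrt{\delta^2\iota/2}=1/16$.

The event "$\mathcal E_{k,t}$ or abort" is determined by $\Pi'$. Hence

$$\mathbb P_k(\mathcal E_{k,t})\le\mathbb P_0(\mathcal E_{k,t})+\mathbb P_0(\text{abort})+\tfrac1{16}.\tag{10}$$

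**Bounding the terms.** Let $\phi_n$ be the value of $\phi_\pi(X)$ after $n$ bits of the original protocol. Under $\mathbb P_0$, the quantity $1/\phi_n$ is the likelihood ratio $\mathbb P_0(\pi)/\mathbb P_0(\pi\mid X)$. It is therefore a supermartingale with mean at most 1. The function $w\mapsto\ln(1+1/w)$ is convex and decreasing, so $\ln(1+\phi_n)$ is a nonnegative submartingale. By Doob's inequality,

$$\mathbb P_0\big(\max_n\phi_n>e^\tau\big)\le\frac{\mathbb E_0\ln\phi_B+\mathbb E_0[1/\phi_B]}\tau\le\frac{I(\Pi;X)+1}\tau,$$

with the information computed under $\mathbb P_0$. The same argument applies to Bob. Thus $\mathbb P_0(\text{abort})\le(h_k+2)/\tau$, and the average of this over $k$ is at most $1/16$.

Finally, whatever the players do,

$$\frac1{K_0}\sum_k\mathbb P_0(\mathcal E_{k,t})\le\frac12+\frac12\,\mathbb E_0\Big|\frac1{K_0}\sum_kf_k(s_t)f'_k(s_t)\Big|\le\frac12+\frac1{2\sqrt{K_0}}\le\frac34.$$

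Averaging (10) over $k$ gives (9). ∎

### A.4 Proof of Theorem 5.4

Use the instance of Appendix A.3 with $c=c_1$, $c'=c_2$, $N=2$, $q=0$ and $K_0=\max\{4,T\}$, with two changes. First, the leader's copy of the weaker library always plays $+1$. Second, each episode is independently *hard* with probability $\epsilon$, and this is shown in its initial state. Hard episodes are as before. In the other episodes, every policy plays $+1$ and the return is 0.

The leader's copy can err only in hard episodes, so it is $\epsilon$-accurate. Neither player has any information about the other's random functions, so the reduction to two parties still applies. Condition also on the set of hard episodes, and index $X_k$ and $Y_k$ by that set. The proof of (9) then holds for every hard episode. The expected regret is at least $\epsilon\delta T/16$, and $\delta=\Omega(1/\sqrt{\log T})$. ∎
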